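\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Distributed Event-Triggered Observers at the Critical Threshold Rate: Locking and Saturation under Fast Sampling or Low Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a distributed observer with periodic sampling and an exponentially decaying triggering threshold, the known lower bound on inter-event times vanishes when the threshold decays as fast as the error does under full communication. This paper studies what the observer actually does near that critical rate, in two regimes. The first is fast sampling, with strongly connected followers and a leader whose dominant eigenvalues are semisimple. There, late inter-event times have a positive lower bound that is uniform up to the critical rate. For bounded initial errors the bound persists slightly beyond it, so that withholding most broadcasts speeds up convergence. The second regime is low gain, with an oscillatory leader and a simple slowest mode that involves every follower. There, the outcome depends on the phase $\psi$ of that mode. For Perron modes and for normal graph matrices, the same conclusions hold if $|\psi|<\pi/4$. If $\pi/4<|\psi|<\pi/2$, the inter-event steps arising from large initial errors do collapse to one. For a sinusoid and a connected undirected follower graph, the dividing line is four samples per period. For oscillatory leaders, asymptotically exact formulas are obtained for the basin of accelerated convergence and for the collapsing inter-event steps.
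\end{abstract}

\section{Introduction}
A distributed observer allows a network of followers to reconstruct the state of a leader
\begin{equation}\label{leader}
\dot v(t)=Sv(t),\qquad v(t)\in\mathbb R^n,
\end{equation}
that only some of them can measure \cite{su}. Its communication load can be reduced by event triggering \cite{nowzari}, with the triggering condition checked periodically on digital hardware \cite{heemels}. In a widely used rule, an agent broadcasts when its estimate differs from its neighbors' prediction by more than $\sigma e^{-\alpha t}$.

The analysis of this rule comes with a restriction. Seyboth, Dimarogonas and Johansson \cite{seyboth} obtained positive inter-event times for average consensus when $\alpha$ is smaller than the convergence rate $\alpha_c$ under full communication. A condition of the same kind appears for linear agents on digraphs in \cite{garcia}, with the remark that a faster threshold drives the inter-event times to zero. Recent distributed observers secure positive inter-event times through a different, dynamic mechanism \cite{liu}. Finer descriptions of inter-event sequences have been developed for centralized loops with relative thresholds \cite{postoyan,gleizer}.

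The closest work is that of Wang, Shu and Chen \cite{wsc}, whose observer is studied here. They proved two results that are separate in their paper. The first characterizes the non-pathological sampling periods. It requires $|\psi|<\pi/2$ for certain phases $\psi$, each the sum of the argument of a graph eigenvalue and a phase shift due to sampling. The second is an asymptotic lower bound on the inter-event steps, which tends to zero as $\alpha\uparrow\alpha_c$ and equals zero for $\alpha\ge\alpha_c$. They suggest that in the latter case the observer may degrade into a purely time-triggered one.

A vanishing lower bound does not show that inter-event times are short. We therefore ask: \emph{do the inter-event steps really collapse at the critical rate, and does the answer depend on which non-pathological period is used?} The answer turns out to depend on the same phase $\psi$. We consider fast sampling and low gain, under Assumptions \ref{fast} and \ref{low} respectively, and introduce explicit coefficients $\kappa_i$, one for each follower. They are positive under fast sampling, and they have the sign of $\cos2\psi$ for Perron modes and for normal graph matrices. In these two regimes, the contributions are the following.
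\begin{enumerate}
\item If all $\kappa_i>0$, there is no collapse. One lower bound on the late inter-event times holds for all $\alpha<\alpha_c$ and all initial errors. It also holds at and slightly beyond $\alpha_c$, on a ball of initial errors whose radius has the optimal order (Theorem \ref{T1}).
\item In the same case, consider thresholds $e^{-\alpha_ct}p(\alpha_ct)$ with slowly decreasing $p$. The bound holds semi-globally if and only if $\int_0^\infty p=\infty$ (Theorem \ref{T2}).
\item If $S$ is skew-symmetric, the sign of a weighted sum of the $\kappa_i$ selects one of two asymptotic laws. One gives the exact size of the basin for $\alpha>\alpha_c$. The other gives the inter-event steps of every follower for $\alpha<\alpha_c$ and large initial errors (Theorem \ref{T3}).
\item If all $\kappa_i<0$, the collapse does occur for large initial errors. The fraction of silent samples tends to zero as $\alpha\uparrow\alpha_c$, and at $\alpha=\alpha_c$ only finitely many samples are silent (Theorem \ref{T4}).
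\end{enumerate}

The angle $\pi/4$ has a linear precedent. Outdated information can accelerate consensus \cite{meng}, and a small constant delay accelerates a linear system whose rightmost eigenvalues lie within $\pi/4$ of the negative real axis \cite{moradian}. In our setting the delays are generated by the state, differ between followers, and shrink as the error grows relative to the threshold. This feedback produces the basin and the limit law. The main step of the analysis is to estimate its effect with an error proportional to the delays themselves.

Section \ref{S2} sets up the problem and the two regimes. Section \ref{S3} quantifies the effect of silent samples on the slowest mode. The main theorems are proved in Section \ref{S4}. Examples and conclusions follow in Sections \ref{S5} and \ref{S6}.

\textbf{Notation:} $j$ is the imaginary unit, $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the Euclidean norm. The superscript $T$ denotes transposition without conjugation. The $i$th block of a stacked vector $x_k$ is $x_{k,i}$.

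\section{Objective Formulation}\label{S2}
\subsection{Graph theory}
The leader is vertex $0$ of a digraph, the followers are $1,\dots,N$, and $\mathcal N_i$ is the set of in-neighbors of $i$. Every follower is assumed to be reachable from the leader. Let $H$ be the Laplacian with the leader's row and column removed. If the followers are strongly connected, $H$ is an irreducible nonsingular M-matrix. It then has a simple positive eigenvalue with positive left and right eigenvectors, and all other eigenvalues have strictly larger real parts \cite{berman}. We call it the Perron eigenvalue.

\subsection{Mixed time- and event-triggered observers}
Let $t_k=kh$ and $\mu>0$. On $[t_k,t_{k+1})$, the observer of \cite{wsc} is
\begin{equation}\label{obs}
\dot\eta_i(t)=S\eta_i(t)+\mu\sum\nolimits_{l\in\mathcal N_i}\big(\hat\eta_l(t_k)-\hat\eta_i(t_k)\big),
\end{equation}
where $\hat\eta_0(t_k)=v(t_k)$ and $\hat\eta_i(0)=\eta_i(0)$. Follower $i$ broadcasts at $t_{k+1}$ when
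\begin{equation}\label{trig}
\|\eta_i(t_{k+1})-e^{Sh}\hat\eta_i(t_k)\|>\sigma_if(t_{k+1}),
\end{equation}
with $\sigma_i>0$, and then $\hat\eta_i(t_{k+1})=\eta_i(t_{k+1})$. Otherwise it is \emph{silent}, and $\hat\eta_i(t_{k+1})=e^{Sh}\hat\eta_i(t_k)$. The initialization counts as a broadcast. An \emph{inter-event step} is the number of sampling periods between consecutive broadcasts of a follower. The \emph{age} $m_{k,i}$ is the number of periods from the latest broadcast of follower $i$ to $t_k$. Thus $m_{k,i}=0$ if $i$ broadcasts at $t_k$.

Stack the errors $\eta_i-v$ into $\tilde\eta$ and the errors $\eta_i-\hat\eta_i$ into $\bar\eta$. Put
\[
C=\int_0^he^{-S\tau}d\tau,\qquad M=\mu H\otimes C .
\]
If every sample is broadcast, then $\tilde\eta(t_{k+1})=F\tilde\eta(t_k)$ with $F=(I_N\otimes e^{Sh})(I-M)$. Let $\gamma$ be the spectral radius of $F$. The \emph{critical rate} is $\alpha_c=-h^{-1}\ln\gamma$. We describe the threshold by
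\[
f(0)=1,\qquad f(t_{k+1})=e^{-(1+\delta_k)\alpha_ch}f(t_k).
\]
The \emph{exponential threshold} $f(t)=e^{-\alpha t}$ has $\delta_k\equiv\delta$, where
\[
\alpha=(1+\delta)\alpha_c .
\]

\subsection{Two regimes}
Throughout the paper, one of the next two assumptions is in force. Each defines a small parameter $\eps>0$ and a phase $\psi$.

\begin{Assumption}[Fast sampling]\label{fast}
The followers are strongly connected, and $\lambda$ is the Perron eigenvalue. The eigenvalues of $S$ with the largest real part $\nu$ are semisimple. The gain $\mu$ is fixed, with $\mu\lambda>\nu$, and $h$ is small. Set $\eps=\mu\lambda h$ and $\psi=0$.
\end{Assumption}

If $S^T=-S$, we can embed $\mathbb R^n$ isometrically in some $\mathbb C^d$ so that $S$ acts as $\operatorname{diag}(j\omega_1,\dots,j\omega_d)$ with $\omega_q\ge0$. Each plane of rotation becomes a copy of $\mathbb C$, and each basis vector of $\ker S$ spans a real axis. Then $C=\operatorname{diag}(c_q)$, where $c_q=\int_0^he^{-j\omega_q\tau}d\tau$. These coordinates are used under the next assumption.

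\begin{Assumption}[Low gain]\label{low}
$S^T=-S$, the period $h$ is fixed, and $\mu$ is small. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H$, listed with multiplicity. The minimum of $\re(\lambda_ic_q)$ is positive and is attained by exactly one pair $(i,q)$, whose values are denoted by $\lambda$ and $c$. The right eigenvector of $H$ for $\lambda$ has no zero entry. Set $\mu\lambda c=\eps e^{j\psi}$ with $|\psi|<\pi/2$.
\end{Assumption}

Under Assumption \ref{low}, $\psi$ is the phase $\psi_{i,q}(h)$ of \cite{wsc} for the slowest mode. In both regimes, fix vectors with
\[
H\xi=\lambda\xi,\qquad w^TH=\lambda w^T,\qquad w^T\xi=1,
\]
real if $\lambda$ is real. Define
\begin{equation}\label{kappa}
\kappa_i=\re\big(e^{2j\psi}w_i\xi_i\big),\qquad \kappa=\sum_{i=1}^N\frac{\sigma_i\kappa_i}{|\xi_i|}.
\end{equation}
Under Assumption \ref{fast}, every $\kappa_i$ is positive.

A \emph{constant} is a positive number that depends only on $S$, $H$, $\xi$, the $\sigma_i$, and whichever of $\mu,h$ is fixed. In particular, it is independent of $\eps$, $f$ and the initial error. The letter $K$ denotes constants that may change from line to line, and $O(\cdot)$ has the same uniformity. We always suppose that
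\[
\eps\le\eps_0,\qquad -1\le\delta_k\le\delta_0,
\]
where $\eps_0$ and $\delta_0$ are sufficiently small constants.

\begin{Definition}
A trajectory is \emph{$B$-locked} if, from some time on, $\|\tilde\eta(t_k)\|\le Bf(t_k)$ and every inter-event step is at least $1/(B\eps)$. It is \emph{saturated} if, from some time on, every follower broadcasts at every sample.
\end{Definition}

Under Assumption \ref{fast}, the late inter-event times of a $B$-locked trajectory are at least $1/(B\mu\lambda)$, whatever $h$ is. Our objective is to decide between locking and saturation near $\delta=0$.

\subsection{Technical lemmas}
Under Assumption \ref{fast}, let
\[
x_k=\frac{\tilde\eta(t_k)}{f(t_k)},\quad z_k=\frac{\bar\eta(t_k)}{f(t_k)},\quad R_k=\frac{f(t_k)}{f(t_{k+1})}e^{Sh}.
\]
Under Assumption \ref{low}, multiply these $x_k$ and $z_k$ by the isometry $I_N\otimes e^{-St_k}$ and omit $e^{Sh}$ from $R_k$. In both cases $x_0=\tilde\eta(0)$, $z_0=0$, and integration of \eqref{obs} gives
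\begin{equation}\label{nf}
\begin{aligned}
u_k&=-M(x_k-z_k),\\
x_{k+1,i}&=R_k(x_{k,i}+u_{k,i}),\\
z^-_{k+1,i}&=R_k(z_{k,i}+u_{k,i}).
\end{aligned}
\end{equation}
If $\|z^-_{k+1,i}\|>\sigma_i$, follower $i$ broadcasts and $z_{k+1,i}=0$. Otherwise $z_{k+1,i}=z^-_{k+1,i}$. Hence $\|z_{k,i}\|\le\sigma_i$ for all $k$.

Under Assumption \ref{fast}, let $P$ be the spectral projection of $S$ for the eigenvalues with real part $\nu$. Under Assumption \ref{low}, let $P$ project onto the minimizing coordinate $q$. Let $W$ be the range of $P$, complexified in the first case. Fix a basis of $W$ consisting of eigenvectors of $S$, and let $|\cdot|_*$ be the norm in which it is orthonormal. If $S^T=-S$, choose the basis so that $|\cdot|_*=\|\cdot\|$. The slow component, its amplitude and the remainder are
\[
a_k=(w^T\otimes P)x_k,\quad r_k=|a_k|_*,\quad y_k=x_k-\xi\otimes a_k .
\]
Put $\Lambda=\mu\lambda C$ and $g_k=e^{\delta_k\alpha_ch}$. The operator $T=g_k^{-1}R_k(I-\Lambda)$ on $W$ does not depend on $k$, and \eqref{nf} yields
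\begin{align}
a_{k+1}&=g_kTa_k+R_k\Lambda P\sum\nolimits_iw_iz_{k,i},\label{adyn}\\
u_{k,i}&=-\xi_i\Lambda a_k-\big(M(y_k-z_k)\big)_i .\label{udec}
\end{align}
The next two lemmas are proved in Appendix A.

\begin{Lemma}\label{L1}
The following statements hold.
\begin{enumerate}
\item $\alpha_ch=\chi\eps+O(\eps^2)$ for a constant $\chi$, which equals $\cos\psi$ if $S^T=-S$. Also $R_k=I+O(\eps)$, $M=O(\eps)$, and $\Lambda=\eps e^{j\psi}I+O(\eps^2)$ on $W$.
\item $T$ is diagonal in the chosen basis. The moduli of its eigenvalues lie in $[1-K\eps^2,1]$, and one of them equals $1$.
\item $\|y_k\|\le Ke^{-\eps k/K}\|x_0\|+K$.
\item $\|a_{k+1}-a_k\|\le K\eps(1+r_k)$, and
\begin{equation}\label{crude}
(1-K\eps^2)g_kr_k-K\eps\le r_{k+1}\le g_kr_k+K\eps .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{L2}
If $\limsup r_k\le\rho$, the trajectory is $K(1+\rho)$-locked. If $r_k\to\infty$, it is saturated.
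\end{Lemma}

We record three consequences of Lemma \ref{L1}. Let $J=\lceil1/\eps\rceil$ and $L_0=\ln(2+\|x_0\|)$. First, by part 4),
\begin{equation}\label{slow}
K^{-1}\le\frac{1+r_l}{1+r_k}\le K\qquad\text{for }|l-k|\le J .
\end{equation}
Second, by part 3), there is an integer $k_0\ge J$ with
\begin{equation}\label{k0}
\eps k_0\le KL_0,\qquad \|y_k\|\le K\quad\text{for }k\ge k_0-J .
\end{equation}
Third, for an exponential threshold, iteration of \eqref{crude} gives
\begin{equation}\label{trans}
E^{-1}r_0-KEL_0\le r_{k_0}\le E(r_0+KL_0),
\end{equation}
where $E=e^{K(|\delta|+\eps)L_0}$.

An initial error is called \emph{$\rho$-large} if $r_0\ge\rho$ and $\|x_0\|\le r_0^2$. Any initial error with $r_0\ne0$ becomes $\rho$-large after multiplication by a sufficiently large number. For such errors and $|\delta|\le\delta_0$ we have $E\le(2+r_0^2)^{1/8}$. By \eqref{trans}, a large enough constant $\rho$ therefore makes $r_{k_0}$ exceed any prescribed constant.

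\section{Silent Samples and the Convergence Analysis}\label{S3}
\subsection{Error dynamics over one sample}
Estimate \eqref{crude} treats $z_k$ as an arbitrary bounded disturbance. For $\delta<0$ it gives $\limsup r_k=O(1/|\delta|)$, and this is the reason why bounds obtained in that way degenerate at $\alpha_c$. In fact, when $r_k$ is large, the direction of each $z_{k,i}$ is determined by $a_k$. Put
\[
\theta_k=\eps+\frac1{r_k},\qquad q_{k,i}=\frac{\sigma_i}{\eps|\xi_i|\,\|a_k\|}.
\]

\begin{Lemma}\label{L3}
There is a constant $\rho_1$ such that the following holds whenever $k\ge k_0$ and $r_k\ge\rho_1$. For every $i$,
\begin{equation}\label{ageup}
m_{k,i}\le(1+K\theta_k)q_{k,i}.
\end{equation}
If follower $i$ broadcasts at $t_{k+1}$, then
\begin{equation}\label{agelow}
m_{k,i}+1\ge(1-K\theta_k)q_{k,i}.
\end{equation}
Moreover,
\begin{equation}\label{key}
\ln\frac{r_{k+1}}{g_kr_k}=-d_k-\eps^2\sum_{i=1}^N\big(\kappa_i+O(\theta_k)\big)m_{k,i},
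\end{equation}
where $0\le d_k\le K\eps^2$, and $d_k=0$ under Assumption \ref{low}.
\end{Lemma}

\begin{proof}
Write $\theta=\theta_k$ and $m_i=m_{k,i}$. We can make $\theta$ as small as needed through $\rho_1$ and $\eps_0$. Fix $i$ and let
\[
b_i=-\eps e^{j\psi}\xi_ia_k,\qquad L=\lceil4q_{k,i}\rceil .
\]
Then $\|b_i\|=\sigma_i/q_{k,i}$, which is comparable to $\eps r_k$. Also $\eps L=O(\theta)$ and $L\le J$.

For $k-L\le l\le k$, Lemma \ref{L1} and \eqref{slow} give $\|a_l-a_k\|=O(\theta r_k)$. By \eqref{k0}, the last term of \eqref{udec} at time $l$ is $O(\eps)=O(\theta\|b_i\|)$. Consequently
\begin{equation}\label{uconst}
u_{l,i}=b_i+O(\theta\|b_i\|),\qquad k-L\le l\le k .
\end{equation}
Any product of at most $L+1$ of the matrices $R_l$ is $I+O(\theta)$.

Suppose that $m_i\ge L$. Iterating \eqref{nf} from time $k-L$, with no reset, we get
\[
\|z_{k,i}\|\ge(1-K\theta)L\|b_i\|-(1+K\theta)\sigma_i>\sigma_i,
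\]
because $L\|b_i\|\ge4\sigma_i$. This is impossible, so $m_i<L$. We may therefore iterate from $z_{k-m_i,i}=0$ and use \eqref{uconst}:
\begin{align}
z_{k,i}&=m_i\big(b_i+O(\theta\|b_i\|)\big),\label{zage}\\
z^-_{k+1,i}&=(m_i+1)\big(b_i+O(\theta\|b_i\|)\big).\nonumber
\end{align}
The first line and $\|z_{k,i}\|\le\sigma_i$ give \eqref{ageup}. The second line and the triggering rule give \eqref{agelow}.

Now substitute \eqref{zage} into \eqref{adyn}. Since $Pb_i=b_i$ and $a_k=g_kTa_k+O(\eps r_k)$,
\begin{align*}
a_{k+1}={}&\Big(1-\eps^2e^{2j\psi}\sum\nolimits_iw_i\xi_im_i\Big)g_kTa_k\\
&+O\Big(\theta r_k\eps^2\sum\nolimits_im_i\Big).
\end{align*}
By \eqref{ageup}, $\eps^2\sum_im_i=O(\theta)$. Take norms and logarithms, and use $\ln|1-x|=-\re x+O(|x|^2)$. This gives \eqref{key} with $d_k=\ln(r_k/|Ta_k|_*)$. The claims on $d_k$ follow from Lemma \ref{L1}, since $W$ is one-dimensional under Assumption \ref{low}.
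\end{proof}

The error in \eqref{key} is proportional to the ages. The formula thus remains informative when almost every sample is broadcast, and this will give uniformity as $\delta\to0$ at fixed $\eps$.

\subsection{Error dynamics over a window}
\begin{Lemma}\label{L4}
There are constants $c_1$, $c_2$ and $\rho_2\ge c_2$ such that the following holds for $k\ge k_0$ and $r_k\ge\rho_2$. Let $G_k=g_k\cdots g_{k+J-1}$.
\begin{enumerate}
\item If all $\kappa_i>0$, then $r_{k+1}\le g_kr_k$. If also $\eps r_k\le c_1$, then
\begin{equation}\label{down}
r_{k+J}\le G_kr_ke^{-c_2/r_k}.
\end{equation}
\item If all $\kappa_i<0$, then $r_{k+1}\ge g_kr_k\exp(c_2\eps^2\sum_im_{k,i})$. If also $\eps r_k\le c_1$, then
\begin{equation}\label{up}
r_{k+J}\ge G_kr_ke^{c_2/r_k}.
\end{equation}
\item If $S^T=-S$ and the threshold is exponential with $|\delta|\le\delta_0$, then
\begin{equation}\label{flat}
r_l/r_k=1+O(|\delta|+\theta_k),\qquad k\le l\le k+J,
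\end{equation}
and
\begin{align}
\frac1{J\eps}\ln\frac{r_{k+J}}{r_k}={}&\delta\cos\psi-\frac{\kappa}{2r_k}\nonumber\\
&+O\Big(\eps+\frac{|\delta|}{r_k}+\frac1{r_k^2}\Big).\label{drift}
\end{align}
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{slow}, if $\rho_2$ is large, Lemma \ref{L3} applies at every $l$ in the window $k\le l<k+J$, with $\theta_l=O(\theta_k)$. Fix $i$. Let $q^+$ be the largest value of the right side of \eqref{ageup} in the window, and $q^-$ the smallest value of the right side of \eqref{agelow}. Both are comparable to $1/(\eps r_k)$.

The ages in the window form complete runs $0,1,\dots,s-1$ and at most two incomplete runs. A complete run has $q^--1\le s-1\le q^+$ and mean $(s-1)/2$. An incomplete run has at most $q^++1$ terms, each at most $q^+$. Since $(q^++1)/J=O(\theta_k)$, the mean age $\bar m_i$ over the window satisfies
\begin{equation}\label{mean}
(1-K\theta_k)\frac{q^--1}2\le\bar m_i\le(1+K\theta_k)\frac{q^+}2 .
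\end{equation}

For 1) and 2), choose $\rho_2$ and $\eps_0$ so that each $O(\theta_l)$ in \eqref{key} is at most $|\kappa_i|/2$ in modulus. Case 2) occurs only under Assumption \ref{low}, where $d_l=0$. The one-step inequalities follow. If $\eps r_k\le c_1$ with $c_1$ small, then $q^-\ge2$, and \eqref{mean} gives $\bar m_i\ge1/(K\eps r_k)$. Summing \eqref{key} over the window proves \eqref{down} and \eqref{up}.

For 3), \eqref{flat} follows by iterating \eqref{crude}. Here $\|a_l\|=r_l$, so \eqref{flat} and \eqref{mean} give
\[
\eps\bar m_i=\frac{\sigma_i}{2|\xi_i|r_k}\big(1+O(|\delta|+\theta_k)\big)+O(\eps).
\]
Sum \eqref{key} over the window and use $\ln g_l=\delta\eps\cos\psi+O(\eps^2)$ to obtain \eqref{drift}.
\end{proof}

\section{Inter-Event Analysis}\label{S4}
\subsection{Locking through the critical rate}
\begin{Theorem}\label{T1}
Let Assumption \ref{fast} hold, or let Assumption \ref{low} hold with all $\kappa_i>0$. There are constants $B$, $c_0$, $\eps_0$ such that, for $\eps\le\eps_0$ and $f(t)=e^{-(1+\delta)\alpha_ct}$:
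\begin{enumerate}
\item if $-1<\delta<0$, every trajectory is $B$-locked;
\item if $\delta\ge0$, every trajectory with
\begin{equation}\label{ball}
(\delta+\eps)\big(1+\|\tilde\eta(0)\|\big)\le c_0
\end{equation}
is $B$-locked.
\end{enumerate}
\end{Theorem}

\begin{proof}
1) Here $g_k=g<1$. For $k\ge k_0$, Lemma \ref{L4} gives $r_{k+1}\le gr_k$ whenever $r_k\ge\rho_2$, while $r_{k+1}\le r_k+K\eps$ always holds. Thus $\limsup r_k\le\rho_2+K$, and Lemma \ref{L2} applies.

2) By \eqref{slow}, there is a constant $\rho_3\ge\rho_2$ such that $r_k\le\rho_2$ implies $r_{k+J}\le\rho_3$. We first establish a trapping property. Suppose that $\delta_k\le\bar\delta$ for all $k$, where $\bar\delta\ge0$, and that some $k_1\ge k_0$ and $\bar r\ge\rho_3$ satisfy
\begin{equation}\label{trap}
r_{k_1}\le\bar r,\qquad(\bar\delta+\eps)\bar r\le c_3 .
\end{equation}
If the constant $c_3$ is small, then $\eps\bar r\le c_1$ and $\ln G_k\le K\bar\delta\le c_2/(2\bar r)$. By \eqref{down},
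\[
r_{k+J}\le e^{-c_2/(2\bar r)}r_k\quad\text{if }k\ge k_0,\ \rho_2\le r_k\le\bar r .
\]
Hence the sequence $r_{k_1+lJ}$, $l\ge0$, stays in $[0,\bar r]$, reaches $[0,\rho_2]$, and afterwards stays in $[0,\rho_3]$. By \eqref{slow} and Lemma \ref{L2}, condition \eqref{trap} implies $B$-locking for a constant $B$.

Now assume \eqref{ball} with $c_0\le\delta_0$. Then $E=O(1)$ in \eqref{trans}, so $\bar r=\max\{\rho_3,r_{k_0}\}\le K(1+\|x_0\|)$. For small $c_0$, \eqref{trap} holds with $k_1=k_0$ and $\bar\delta=\delta$.
\end{proof}

\begin{Remark}
At fixed $h$ and $\mu$, the asymptotic bound in \cite[Theorem 3]{wsc} is at most a multiple of $1-\gamma e^{\alpha h}$. That bound covers all thresholds lying between two exponentials. For exact exponentials, Theorem \ref{T1} removes the vanishing factor. When $\delta>0$, a locked trajectory converges at a rate of at least $\alpha>\alpha_c$, and in the long run it broadcasts at most a fraction $B\eps$ of the samples. With the same gain and full communication, the rate is exactly $\alpha_c$ for all initial errors outside a proper subspace.
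\end{Remark}

\subsection{Thresholds with a slowly decreasing factor}
At $\delta=0$, the ball \eqref{ball} exhausts the state space as $\eps\to0$. For fixed $\delta>0$ it does not. The borderline between the two cases can be located exactly.

\begin{Theorem}\label{T2}
Under the hypotheses of Theorem \ref{T1}, there are constants $B$, $\delta_1$, $\eps_0$ with the following property. Let $p$ be a positive $C^1$ function on $[0,\infty)$ with $p(0)=1$ and $0\le-p'/p\le\delta_1$, and let $f(t)=e^{-\alpha_ct}p(\alpha_ct)$.
\begin{enumerate}
\item Suppose that $\int_0^\infty p=\infty$. For every $X>0$ and all $\eps$ small enough in terms of $X$ and $p$, every trajectory with $\|\tilde\eta(0)\|\le X$ is $B$-locked.
\item Suppose that $\int_0^\infty p<\infty$. For every $\eps\le\eps_0$, some trajectory with $\|\tilde\eta(0)\|\le K\int_0^\infty p$ is saturated.
\end{enumerate}
\end{Theorem}

\begin{proof}
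Let $p_k=p(\alpha_ct_k)$. Then $0\le\delta_k\le\delta_1$ and $g_k=p_k/p_{k+1}$. Choose $\delta_1\le\delta_0$ and $\eps_0$ so that $(\delta_1+\eps_0)\rho_3\le c_3$ and $\alpha_chJ\le2\chi$.

1) By \eqref{trap} with $\bar r=\rho_3$, it suffices to find $k\ge k_0$ with $r_k\le\rho_2$. Suppose there is none, and put $Y_k=p_kr_k$. By \eqref{crude}, $Y_{k+1}\le Y_k+K\eps$. By \eqref{k0}, both $Y_{k_0}$ and $\alpha_ct_{k_0}$ are therefore at most a number $X_1$ that depends on $X$ but not on $\eps$. Since $p$ is nonincreasing and not integrable, we can choose $l_1$, independent of $\eps$, with
\[
\frac{c_2}2\sum_{l=0}^{l_1-1}p(X_1+2\chi l)>X_1 .
\]
Take $\eps\le c_1p(X_1+2\chi l_1)/X_1$. If $k=k_0+lJ$ with $l<l_1$ and $Y_k\le X_1$, then $\eps r_k\le c_1$. As $r_k\ge c_2$, \eqref{down} gives
\[
Y_{k+J}\le Y_k\Big(1-\frac{c_2}{2r_k}\Big)\le Y_k-\frac{c_2}2p(X_1+2\chi l).
\]
By induction $Y_{k_0+l_1J}<0$, a contradiction.

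2) Let $\ell$ be the coordinate functional of a basis vector of $W$ on which $T$ has an eigenvalue of modulus one. By \eqref{adyn},
\[
p_{k+1}|\ell(a_{k+1})|\ge p_k|\ell(a_k)|-K\eps p_{k+1}.
\]
Moreover, $\eps\sum_{k\ge1}p_k\le K\int_0^\infty p$. If $|\ell(a_0)|$ exceeds a suitable constant times this integral, then $p_k|\ell(a_k)|$ stays bounded away from zero. Since $p_k\to0$, we get $r_k\to\infty$, and Lemma \ref{L2} gives saturation. Finally, $\ell$ belongs to a fixed finite set of nonzero functionals. Hence there are initial errors of any size with $|\ell(a_0)|\ge\|x_0\|/K$.
\end{proof}

\begin{Remark}
The radius in \eqref{ball} has the optimal order. For small $\delta>0$, the choice $p(s)=e^{-\delta s}$ gives a saturated trajectory with $\|x_0\|=O(1/\delta)$. For $\delta\ge0$ there is also one with $\|x_0\|=O(1/\eps)$. Indeed, take $x_0=\xi\otimes a_0$ with $|\ell(a_0)|=K/\eps$ and $K$ large. By induction, $y_k=z_k=0$, the sequence $|\ell(a_k)|$ is nondecreasing, and \eqref{udec} forces a broadcast at every sample.
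\end{Remark}

\subsection{Exact basin and exact inter-event steps}
The next result allows the $\kappa_i$ to have different signs. For $\kappa\delta>0$, define
\begin{equation}\label{star}
r_*=\frac{\kappa}{2\delta\cos\psi},\qquad s_i^*=\frac{2\sigma_i\delta\cos\psi}{\eps|\xi_i|\kappa}.
\end{equation}

\begin{Theorem}\label{T3}
Let Assumption \ref{fast} or \ref{low} hold, with $S^T=-S$, $\kappa\ne0$ and an exponential threshold. There are constants $B$ and $\rho$ with the following property. For every $\zeta\in(0,1)$ there is $\delta_2>0$ such that, whenever $0<|\delta|\le\delta_2$ and $\eps\le\delta_2|\delta|$:
\begin{enumerate}
\item (Basin) Let $\kappa>0$, $\delta>0$ and $\|\tilde\eta(0)\|\le\delta^{-2}$. The trajectory is $B$-locked if $r_0\le(1-\zeta)r_*$, and saturated if $r_0\ge(1+\zeta)r_*$.
\item (Limit law) Let $\kappa<0$, $\delta<0$, and let the initial error be $\rho$-large. Every follower broadcasts infinitely often. From some time on, $|r_k/r_*-1|\le\zeta$, and every inter-event step $s$ of follower $i$ satisfies $|s/s_i^*-1|\le\zeta$.
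\end{enumerate}
\end{Theorem}

\begin{proof}
We have $1/r_*=O(\delta_2)$ and $\eps r_*=O(\delta_2)$. For $k\ge k_0$ and $r_k\ge\rho_2$, \eqref{drift} can thus be written as
\begin{align}
\ln\frac{r_{k+J}}{r_k}&=\frac{J\eps\kappa}{2r_k}D_k,\label{D}\\
D_k&=\big(1+O(\delta_2)\big)\frac{r_k}{r_*}-1+O(\delta_2)+O\Big(\frac1{r_k}\Big).\nonumber
\end{align}
Choose a constant $\rho_4\ge\rho_2$ above which the last term is at most $1/4$ in modulus. Let $\beta=\zeta/8$. For small $\delta_2$,
\begin{equation}\label{signs}
\begin{aligned}
D_k&\le-\beta/2&&\text{if }\rho_4\le r_k\le(1-\beta)r_*,\\
D_k&\ge\beta r_k/(2r_*)&&\text{if }r_k\ge(1+\beta)r_* .
\end{aligned}
\end{equation}
To see this, use the choice of $\rho_4$ when $r_k\le r_*/4$, and $1/r_k=O(\delta_2)$ otherwise. On both ranges in \eqref{signs}, the right side of \eqref{D} is bounded away from zero uniformly in $k$. We follow the subsequence $r_{k_0+lJ}$, $l\ge0$.

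1) Here $L_0=O(\ln(1/\delta))$, so \eqref{trans} gives $r_{k_0}=(1+o(1))r_0+o(r_*)$, uniformly as $\delta_2\to0$.

If $r_0\ge(1+\zeta)r_*$, the subsequence starts in the upper range and grows geometrically. By \eqref{slow}, $r_k\to\infty$.

If $r_0\le(1-\zeta)r_*$, the subsequence starts below $(1-\beta)r_*$ and decreases geometrically as long as it is at least $\rho_4$. From below $\rho_4$ it can rise only to $K(1+\rho_4)$, which is less than $r_*/2$. By \eqref{slow}, $\limsup r_k$ is at most a constant. Lemma \ref{L2} completes both cases.

2) Choose $\rho$ so that $r_{k_0}\ge\rho_4$. Since $\kappa<0$, the subsequence grows geometrically in the lower range and decreases geometrically in the upper one. It cannot jump over the band between them. Indeed, by \eqref{slow} there is a constant $K'$ such that $r_k\le r_*/K'$ implies $r_{k+J}\le r_*/2$. For $r_k\ge r_*/K'$, \eqref{flat} shows that the amplitude changes by a factor $1+O(\delta_2)$ within the window.

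The subsequence therefore enters the band. Afterwards it can leave the band by at most $O(\delta_2)r_*$, and it is then driven back. So eventually $|r_k/r_*-1|\le2\beta$ for all $k$. By \eqref{ageup} the ages are bounded, so each follower broadcasts infinitely often. By \eqref{ageup} and \eqref{agelow}, a late inter-event step ending at $t_{k+1}$ equals
\[
\big(1+O(\delta_2)\big)s_i^*\,\frac{r_*}{r_k}+O(1).
\]
Since $|r_*/r_k-1|\le\zeta/3$ and $1/s_i^*=O(\delta_2)$, the claim follows.
\end{proof}

\subsection{Saturation at the critical rate}
The limit law requires $\eps\ll|\delta|$. If all $\kappa_i$ are negative, the collapse can be followed all the way to $\delta=0$ at a fixed gain.

\begin{Theorem}\label{T4}
Let Assumption \ref{low} hold with all $\kappa_i<0$ and an exponential threshold. There is a constant $\rho$ with the following property. For every $\zeta\in(0,1)$ there is $\delta_3>0$ such that, for $\eps\le\delta_3$, $|\delta|\le\delta_3$ and every $\rho$-large initial error:
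\begin{enumerate}
\item if $\delta\ge0$, the trajectory is saturated;
\item if $\delta<0$, then for all sufficiently large $k$,
\begin{equation}\label{sum}
\Big|\frac{\eps}{|\delta|\cos\psi}\cdot\frac1k\sum_{l=0}^{k-1}\sum_{i=1}^N|\kappa_i|m_{l,i}-1\Big|\le\zeta .
\end{equation}
In particular, the long-run fraction of silent samples of each follower is $O(|\delta|/\eps)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Choose $\rho$ so that $r_{k_0}\ge\rho_2$.

1) By Lemma \ref{L4}, $r_k$ is nondecreasing for $k\ge k_0$, and each silent sample multiplies it by at least $e^{c_2\eps^2}$. If there were infinitely many silent samples, then $r_k\to\infty$. Lemma \ref{L2} would give saturation, a contradiction.

2) Let $\bar r$ be so large that $r_k\ge\bar r$ implies $r_{k+J}\ge\bar r/K\ge\rho_2$, which is possible by \eqref{slow}. If $\delta_3$ is small in terms of $\bar r$, then \eqref{up} gives
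\[
r_{k+J}\ge e^{c_2/(2\bar r)}r_k\quad\text{if }k\ge k_0,\ \rho_2\le r_k\le\bar r .
\]
Using \eqref{slow} again, we obtain $\liminf r_k\ge\bar r/K$. On the other hand, $r_k$ is bounded by \eqref{crude}, because $g_k=g<1$. Thus $k^{-1}\ln r_k\to0$. Summing \eqref{key} from a late time on and dividing by $k$ gives
\[
|\ln g|=\Big(1+O\big(\eps+\bar r^{-1}\big)\Big)\frac{\eps^2}k\sum_{l<k}\sum_i|\kappa_i|m_{l,i}+o(1)
\]
as $k\to\infty$. Since $|\ln g|=|\delta|\eps\cos\psi\,(1+O(\eps))$, \eqref{sum} follows by taking first $\bar r$ large and then $\delta_3$ small. A silent sample has age at least one, which gives the last assertion.
\end{proof}

\subsection{The interplay between the phase and the inter-event steps}
\begin{Corollary}\label{C1}
Let Assumption \ref{low} hold. Suppose that $H$ is normal, or that the followers are strongly connected and $\lambda$ is the Perron eigenvalue. If $|\psi|<\pi/4$, Theorems \ref{T1}, \ref{T2} and part 1) of Theorem \ref{T3} apply. If $\pi/4<|\psi|<\pi/2$, part 2) of Theorem \ref{T3} and Theorem \ref{T4} apply.
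\end{Corollary}

\begin{proof}
If $H$ is normal, $w_i\xi_i=|\xi_i|^2/\|\xi\|^2>0$. In the Perron case $w_i\xi_i>0$ as well. Hence $\kappa$ and all $\kappa_i$ have the sign of $\cos2\psi$.
\end{proof}

\begin{Corollary}\label{C2}
Let the followers be strongly connected and let $H$ have a real spectrum, as it does for undirected follower graphs. Let $S^T=-S$ have a simple largest frequency $\omega$, and let $0<\omega h<\pi$. Then, for small $\mu$, Assumption \ref{low} holds with the Perron eigenvalue and $\psi=-\omega h/2$. The first alternative of Corollary \ref{C1} occurs if $\omega h<\pi/2$, and the second if $\omega h>\pi/2$. If $\sigma_i\equiv\sigma$ and $w$ is normalized by $\sum_iw_i=1$, then
\[
r_*=\frac{\sigma\cos\omega h}{2\delta\cos(\omega h/2)},\qquad s_i^*=\frac{2\delta\cos(\omega h/2)}{\eps\xi_i\cos\omega h}.
\]
\end{Corollary}

\begin{proof}
We have $\re(\lambda_ic_q)=\lambda_ih\,\frac{\sin\omega_qh}{\omega_qh}$, where the quotient is read as $1$ if $\omega_q=0$. The function $(\sin x)/x$ is positive and strictly decreasing on $[0,\pi)$. The minimum is therefore attained only at the Perron eigenvalue and the frequency $\omega$. There $c=\frac2\omega\sin(\frac{\omega h}2)e^{-j\omega h/2}$, which gives $\psi$. Finally, \eqref{kappa} gives $\kappa=\sigma\cos\omega h$.
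\end{proof}

Thus more than two samples per period suffice for convergence at low gain. Within this range, four samples per period separate locking through the critical rate from collapse.

\section{Examples}\label{S5}
All values below are computed in closed form.

\subsection{Example 1: Faster convergence with fewer broadcasts}
Let $N=n=1$, $S=0$, $H=1$, $\mu h=0.1$, $\sigma_1=1$ and $f(t_k)=2^{-k/5}$. Then $\gamma=0.9$ and $\gamma e^{\alpha h}\approx1.034>1$. Take $\tilde\eta(0)\in(1,1.4]$. Until the first broadcast, the left side of \eqref{trig} at $t_m$ equals $0.1m\,\tilde\eta(0)$. For $m\le4$ it is at most $0.56<2^{-4/5}$, and for $m=5$ it exceeds $1/2$.

The first broadcast thus occurs at $t_5$, when both the error and the threshold have been halved, and the pattern repeats forever. The follower broadcasts one sample in five. Its error contracts by the factor $0.5$ every five samples, against $0.9^5\approx0.59$ under full communication.

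\subsection{Example 2: Four followers with fast sampling}
Example 3 of \cite{wsc} has a unit-frequency oscillator as leader, $\mu=1.5$, $\sigma_i=1$, and
\[
H=\begin{bmatrix}2&0&0&-1\\-1&3&-1&0\\0&-1&2&-1\\0&-1&-1&2\end{bmatrix}.
\]
Assumption \ref{fast} holds with $\lambda=(3-\sqrt5)/2$, and $w$ is proportional to $(1,\frac{1+\sqrt5}2,\sqrt5,2)$. As $h\to0$, $\alpha_c\to\mu\lambda\approx0.573$. The rates $0.25$ and $2$ simulated in \cite{wsc} are both far from this value.

For small $h$, Theorem \ref{T1} shows that the late inter-event times do not deteriorate as $\alpha\uparrow\alpha_c$. In the limit of Theorem \ref{T3}, locking and saturation are separated by
\[
\|0.146\tilde\eta_1+0.236\tilde\eta_2+0.326\tilde\eta_3+0.292\tilde\eta_4\|\approx\frac{\alpha_c}{2(\alpha-\alpha_c)},
\]
where the errors are evaluated at time zero.

\subsection{Example 3: Saturation caused by the graph}
Let twelve followers all measure a leader that is a single oscillator, and take six samples per period, so that $\omega h=\pi/3$. If the followers form an undirected ring, Corollary \ref{C2} gives $|\psi|=30^\circ$. At low gain the observer locks through the critical rate.

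If they form a directed ring, $H$ is circulant with eigenvalues $2-e^{j\pi l/6}$, $l=0,\dots,11$. After multiplication by $e^{-j\pi/6}$, their real parts are $\sqrt3-\cos(\pi(l-1)/6)$. The unique minimum is at $l=1$, where the product equals $\sqrt3-1-j$. So Assumption \ref{low} holds with $|\psi|\approx53.8^\circ$. The period is still non-pathological. However, by Theorem \ref{T4}, large initial errors now lead to saturation at low gain and $\alpha=\alpha_c$.

\section{Conclusions}\label{S6}
The behavior of a mixed time- and event-triggered observer near the critical threshold rate has been analyzed for fast sampling and for low gain. For Perron modes and normal graph matrices, silent samples damp the slowest mode when $|\psi|<\pi/4$ and excite it when $|\psi|>\pi/4$. In the first case, the restriction $\alpha<\alpha_c$ can be exceeded for bounded initial errors. In the second, the inter-event steps arising from large initial errors do collapse.

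The constants depend on the network and have not been optimized. The analysis does not cover the boundary case $\kappa=0$, defective slowest modes, slowest modes that vanish at some follower, or small initial errors when $\kappa<0$.

\section*{Appendix A}
\textbf{Proof of Lemma \ref{L1}.}
Under Assumption \ref{fast}, the eigenvalues of $F$ are $e^{sh}(1-\mu\lambda_i\int_0^he^{-s\tau}d\tau)$, where $s$ and $\lambda_i$ range over the eigenvalues of $S$ and $H$. Their moduli are
\[
1+h(\re s-\mu\re\lambda_i)+O(h^2).
\]
For small $h$, the maximum is attained with $\re s=\nu$ and $\lambda_i=\lambda$, and all moduli of this kind agree up to $O(h^2)$. This gives 2) and $\chi=1-\nu/(\mu\lambda)$. If $S^T=-S$, then $\nu=0$ and $\chi=1=\cos\psi$.

Under Assumption \ref{low}, the moduli are
\[
|1-\mu\lambda_ic_q|=1-\mu\re(\lambda_ic_q)+O(\mu^2).
\]
Hence $\gamma=|1-\eps e^{j\psi}|$ for small $\mu$, which gives 2) and $\chi=\cos\psi$. The other claims in 1) follow from the definitions.

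For 3), the projection $\Pi=\xi w^T\otimes P$ commutes with $M$ and $I_N\otimes R_k$. Since $z_k$ is bounded, \eqref{nf} gives, within the fixed subspace $\ker\Pi$,
\[
y_{k+1}=g_k\big(I+\eps A+O(\eps^2)\big)y_k+O(\eps).
\]
In the two regimes, respectively,
\begin{align*}
A&=\chi I+(I_N\otimes S-\mu H\otimes I_n)/(\mu\lambda),\\
A&=\chi I-(H\otimes C)/|\lambda c| .
\end{align*}
The matrix $A$ is independent of $\eps$, its eigenvalues have nonpositive real parts, and $\Pi$ is its spectral projection for the imaginary axis. So $A$ is Hurwitz on $\ker\Pi$. In a quadratic Lyapunov norm on that subspace, $I+\eps A+O(\eps^2)$ has norm at most $1-c'\eps$ for a constant $c'$. Choose $\delta_0$ so that $g_k\le1+c'\eps/2$. Summing a geometric series gives 3).

Part 4) follows from \eqref{adyn}, parts 1) and 2), and $\|z_{k,i}\|\le\sigma_i$. \hfill$\Box$

\textbf{Proof of Lemma \ref{L2}.}
Suppose that $\limsup r_k\le\rho$. By Lemma \ref{L1}, eventually $\|x_k\|\le K(1+\rho)$, and hence $\|u_k\|\le K(1+\rho)\eps$. Products of at most $J$ matrices $R_k$ are bounded by a constant. A late inter-event step $s\le J$ of follower $i$ must therefore satisfy $\sigma_i<K(1+\rho)\eps s$. Steps longer than $J$ exceed $1/\eps$. This proves locking.

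Suppose that $r_k\to\infty$. The sequences $y_k$ and $z_k$ are bounded, $\Lambda$ is invertible on $W$, and $\xi_i\ne0$. By \eqref{udec}, $\|u_{k,i}\|\to\infty$ for every $i$. Thus $\|z^-_{k+1,i}\|>\sigma_i$ for all large $k$. \hfill$\Box$

\end{document}
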